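# CENTRALITY AND THE MAXIMUM WEIGHT BASIS PRECONDITIONER FOR RANDOMLY PERTURBED LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro, O'Neal, and Tsuchiya showed that the maximum weight basis preconditioner bounds the condition number of the normal matrix at every interior point, centered or not. Their bound can be exponential in the number $n$ of variables even for random data. We ask whether centering helps. For any normalized linear program perturbed by Gaussian noise of standard deviation $\sigma\le n^{-1/2}$, we prove that with probability at least $1-\varepsilon$ the condition number is polynomial in $n$, $1/\sigma$, and $1/\varepsilon$ along the entire central path, whenever the path exists. If the columns are also rescaled by independent log-uniform factors of constant range, the bound extends to the Euclidean neighborhood of radius $\beta$ at the cost of a factor $\exp(O((\beta n)^{2/3}))$. The exponent $2/3$ is sharp. For a family of random programs of this type, with high probability, the largest condition number is polynomial on the path, $\exp(\Theta(n^{2/3}))$ in a Euclidean neighborhood of fixed radius, and $\exp(\Theta(n))$ in an $\ell_\infty$ neighborhood of fixed radius.

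**Key words.** linear programming, interior-point methods, central path, preconditioning, maximum weight basis, condition number, smoothed analysis

**AMS subject classifications.** 60B20, 65F08, 65F35, 90C05, 90C51

## 1. Introduction.

Let $\min\{c^Tx: Ax=b,\ x\ge0\}$ be a linear programming (LP) problem whose matrix $A\in\mathbb R^{m\times n}$ has rank $m$. At an iterate $(x,y,s)$, a primal-dual interior-point method solves a system with matrix $AD^2A^T$, where $D$ is diagonal with weights $d_j=\sqrt{x_j/s_j}$. Resende and Veiga [9] and Oliveira and Sorensen [6] precondition this system with a *maximum weight basis* $B$. This basis is found by scanning the columns in order of decreasing weight and keeping each one that is independent of those already kept. Let $D_{\mathcal B}$ be the corresponding block of $D$, and let $R=D_{\mathcal B}^{-1}B^{-1}$. Monteiro, O'Neal, and Tsuchiya [5, Lemma 2.2 and Theorem 2.3] proved that

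$$\operatorname{cond}(RAD^2A^TR^T)\le\|B^{-1}A\|_F^2\le m\bar\chi_A^2, \tag{1}$$

where $\bar\chi_A$ is the largest value of $\|B^{-1}A\|$ over all bases. They stress that (1) requires no centrality of the iterate.

This suggests the opposite question: does the preconditioner work better when the iterate is well centered? In the worst case over $b$ and $c$ it does not, since any $d>0$ is the weight vector of a central point of the problem with $b=Ad$ and $c_j=1/d_j$. For random data, however, (1) leaves much room. Todd, Tunçel, and Ye [15] bounded the expectation of $\log\bar\chi_A$ by $O(\min\{m\log n,n\})$ for Gaussian $A$. When $n/m$ tends to a constant greater than one, such a matrix has exponentially ill-conditioned bases, as shown by Rademacher and Shu [8] and, with the exact rate, by Shmalo [11]. Since any $m$ of its columns are independent, the scan simply takes the $m$ heaviest ones. The question is whether weights that themselves depend on $A$ will lead it to a bad basis.

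We answer this question in the smoothed model of Spielman and Teng [13], with an optional random change of the units of the variables. With high probability, the whole central path meets only polynomially many maximum weight bases, and all of them give polynomial condition numbers. Off the path, we bound the condition number in terms of the radius of the neighborhood. When $n=2m-1$ and the change of units dominates the additive noise, we show that the additional exponent is optimal up to a constant factor. In particular, the narrow neighborhood of short-step methods can already be too wide for a polynomial bound. Our lower bounds concern the worst point of a neighborhood, and we do not claim that a particular algorithm visits that point.

The closest earlier results concern the end of the path. Spielman and Teng [12] showed that the optimal basis of a perturbed problem is unlikely to be nearly singular or nearly degenerate, and Dunagan, Spielman, and Teng [3] bounded Renegar's condition number in the same model. Our Lemma 2.2 collects estimates of this kind. Our Lemma 2.5 uses the change-of-variables method of [12, 13] at a central point instead of a vertex. We know of no earlier analysis of the bases selected at intermediate points of the path. Bases of nearly maximum volume have polynomial guarantees for all data (see Knuth [4] and Schork and Gondzio [10]), but they are found by numerical pivoting and not by sorting the weights.

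**1.1. Notation and terminology.** We write $e$ for the vector of ones and $F_j$ for the $j$th column of a matrix $F$. The submatrix formed by the columns in an index set $\mathcal B$ is $F_{\mathcal B}$. Products, quotients, and functions of vectors are taken componentwise. The Euclidean and spectral norms are both written $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $U$ is the closed Euclidean unit ball. Constants implied by $O(\cdot)$ are absolute.

A triple $(x,y,s)$ is *strictly feasible* if $Ax=b$, $A^Ty+s=c$, and $x,s>0$. If such a triple exists, then for each $\mu>0$ exactly one of them satisfies $xs=\mu e$. These points $(x(\mu),y(\mu),s(\mu))$ form the central path. For $p\in\{2,\infty\}$, the neighborhood $\mathcal N_p(\theta)$ consists of the strictly feasible triples with $\|n\,xs/(x^Ts)-e\|_p\le\theta$. Using Darvay's proximity measure [1], we also let $\mathcal N(\beta)$ consist of the strictly feasible triples for which

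$$\big\|\sqrt{xs/\mu}-e\big\|\le\beta \tag{2}$$

for some $\mu>0$. Then

$$\mathcal N_\infty(\beta/\sqrt n)\subseteq\mathcal N_2(\beta)\subseteq\mathcal N(\beta). \tag{3}$$

The set $\mathcal N(0)$ is the central path. Taking $\mu$ large shows that $\mathcal N(\sqrt n)$ contains every strictly feasible triple.

For a set $\mathcal S$ of strictly feasible triples, $\kappa(\mathcal S)$ denotes the supremum of $\operatorname{cond}(RAD^2A^TR^T)$ over its points and their maximum weight bases. We put $\kappa(\emptyset)=1$.

## 2. The perturbation model and main results.

We first specify the random problem, and then prove the upper and lower bounds in turn.

Let $1\le m<n$, $0<\sigma\le n^{-1/2}$, and $0\le\tau\le1$. Base data $(\bar A,\bar b,\bar c)$ are *normalized* if $\|\bar b\|\le1$ and $\|\bar A_j\|^2+\bar c_j^2\le1$ for every $j$.

**Perturbation model.** Given $(\bar A,\bar b,\bar c)$:

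1. Form $(G,b,g)$ by adding an independent $N(0,\sigma^2)$ variable to every entry.
2. Independently, draw $\xi$ uniformly from $[0,1]^n$. Set $A_j=\exp(\tau\xi_j)G_j$ and $c_j=\exp(\tau\xi_j)g_j$.

The choice $\tau=0$ gives the usual smoothed model. Step 2 only changes units. It maps a triple $(x,y,s)$ for $(G,b,g)$ to the triple $(x\exp(-\tau\xi),y,s\exp(\tau\xi))$ for $(A,b,c)$, and it preserves all the neighborhoods. From now on we describe points in the coordinates of $(G,b,g)$, while $d$, $R$, and $\kappa$ refer to $(A,b,c)$. Thus

$$d=\sqrt{x/s}\,\exp(-\tau\xi),\qquad AD=G\operatorname{Diag}(\sqrt{x/s}). \tag{4}$$

Almost surely, any $m$ columns of $G$ are independent and all primal and dual basic solutions are nondegenerate. We assume this throughout. A maximum weight basis is then indexed by a set of $m$ largest components of $d$.

Our bounds involve the quantity

$$K(\beta)\equiv\min\left\{n,\ \Big(\frac{\beta n}{\sigma+\tau}\Big)^{2/3}\right\}.$$

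**2.1. The upper bound.** In this subsection the base data are normalized. We fix $\varepsilon\in(0,1)$ and put

$$P\equiv\frac{n}{\sigma\varepsilon},\qquad \Lambda\equiv\frac{24n}{\sigma+\tau},\qquad z(\mu)\equiv\log x(\mu)-\tau\xi.$$

Note that $n\le\Lambda\le24P$. We will show that all the bases selected near a central point belong to a short list determined by $z(\mu)$, and that such a list is unlikely to contain a nearly singular basis. The first lemma compares a point with its center.

LEMMA 2.1. *If a strictly feasible triple satisfies (2), then $\log d=z(\mu)+u-\frac12(\log\mu)e$ for a vector $u$ with $\sum_j\min\{u_j^2,1\}\le6\beta^2$.*

*Proof.* Let $v=\sqrt{xs/\mu}$ and $u=\log\sqrt{x/s}-\log\sqrt{x(\mu)/s(\mu)}$. The formula for $\log d$ follows from (4). Expanding the relation $(x-x(\mu))^T(s-s(\mu))=0$ and dividing by $\mu$ gives

$$\sum_j v_j(2\cosh u_j-2)=\|v-e\|^2\le\beta^2. \tag{5}$$

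Since $2\cosh u_j-2\ge u_j^2$, the indices with $v_j\ge1/2$ contribute at most $2\beta^2$ to the sum in the lemma. By (2), there are at most $4\beta^2$ other indices. ∎

The next lemma controls the size of the path and its behavior at both ends.

LEMMA 2.2. *There is a number $Q\ge1$ with $Q\le P^{O(1)}$ such that, outside an event of probability at most $\varepsilon/3$, the following hold whenever the central path exists.*

(a) *$\|G\|_F\le Q$, and $\|x(\mu)\|+\|y(\mu)\|\le Q(1+\mu)$ for all $\mu>0$.*

(b) *The optimal basis $\mathcal B_*$ satisfies $z_i(\mu)-z_j(\mu)\ge1$ for all $i\in\mathcal B_*$, $j\notin\mathcal B_*$, and $\mu\le1/Q$.*

(c) *For $\mu'\ge\mu>0$, the distance from $z(\mu')-z(\mu)$ to the line $\mathbb Re$ is at most $\min\{\sqrt n\log(\mu'/\mu),\ Q/\mu\}$.*

*Proof.* Let $Z\in\mathbb R^p$ be Gaussian with covariance $\omega^2I$, and let $C$ be closed and convex. Then

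$$\Pr(Z\in C,\ Z+rU\not\subseteq C)\le p^{3/2}r/\omega. \tag{6}$$

Indeed, on this event one of the $2p$ shifts of $Z$ by $\pm r\sqrt p$ along a coordinate axis leaves $C$. Given the other coordinates, this confines one coordinate to an interval of length $r\sqrt p$, which has probability at most $r\sqrt p/(\omega\sqrt{2\pi})$.

Put $\eta=\sigma\varepsilon/(24n^2)$ and $L=1/\eta$, and let $H$ be the convex hull of the columns of $G$. Consider four properties.

(i) $\|G\|_F,\|b\|,\|g\|\le L$.

(ii) Either $\operatorname{dist}(0,H)>\eta$ or $\eta U\subseteq H$.

(iii) $b+\eta U\subseteq G\mathbb R^n_+$, and $g-G^T\hat y\ge\eta e$ for some $\hat y$.

(iv) The optimal solution satisfies $x_j^*\ge\eta$ on $\mathcal B_*$ and $s_j^*\ge\eta$ off $\mathcal B_*$.

For each property, we bound the probability that the path exists and the property fails.

The sum of the three squared norms in (i) has expectation at most $3n$. Markov's inequality gives the bound $3n\eta^2$.

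For (ii), write $H=H_0-Z$, where $-Z$ is the average of the columns. Then $Z$ is independent of $H_0$ and has covariance $(\sigma^2/n)I$. If (ii) fails, the event in (6) occurs with $r=\eta$, either for $C=H_0$ (when $0\in H$) or for $C=H_0+\eta U$ (when $0\notin H$). This gives $2n^2\eta/\sigma$.

For (iii), condition on $G$. Apply (6) to $b$ and $G\mathbb R^n_+$ with $r=\eta$, and to $g$ and $\operatorname{range}G^T+\mathbb R^n_+$ with $r=\eta\sqrt n$. This gives another $2n^2\eta/\sigma$.

For (iv), move $b$ along a line $b_0+tG_j$. If $j\in\mathcal B_*$ at some $t$, then the same basis is optimal for all larger $t$, and $x_j^*$ grows at unit rate. The values of $t$ with $j\in\mathcal B_*$ and $x_j^*<\eta$ therefore lie in an interval of length $\eta$. This event has probability at most $\eta\,\mathbb E\|G_j\|/(\sigma\sqrt{2\pi})\le\eta/\sigma$. Increasing $g_j$ gives the same bound for $s_j^*$, so the total is at most $2n\eta/\sigma$.

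The four bounds sum to at most $8n^2\eta/\sigma=\varepsilon/3$. Assume now that (i)–(iv) hold, and let $(x,y,s)$ be the central point with parameter $\mu$.

Suppose first that $\operatorname{dist}(0,H)>\eta$. Then $\|Gx'\|\ge\eta\|x'\|_1$ for all $x'\ge0$, and so $\|x\|_1\le L^2$. If $y\neq0$, choose $x'\ge0$ with $Gx'=b+\eta y/\|y\|$. Then $\|x'\|_1\le2L^2$. The relations $s^Tx'\ge0$ and $b^Ty=g^Tx-n\mu$ give

$$\eta\|y\|\le g^T(x'-x)+n\mu\le3L^3+n\mu.$$

Suppose instead that $\eta U\subseteq H$. Every dual feasible $y'$ satisfies $\eta\|y'\|\le\max_jG_j^Ty'\le L$. Hence $\|y\|,\|\hat y\|\le L^2$ and $\|s\|\le2L^3$. Moreover,

$$\eta\|x\|_1\le(g-G^T\hat y)^Tx=n\mu+b^T(y-\hat y)\le n\mu+2L^3,$$

and the same argument with $\mu=0$ bounds $x^*$. This proves (a) in both cases.

For (b), the identity $x^Ts^*+s^Tx^*=n\mu$ gives $x_j\le n\mu L$ off $\mathcal B_*$ and $x_i=\mu/s_i\ge1/(nL)$ on $\mathcal B_*$. If $\mu\le1/(8n^2L^2)$, then $z_i-z_j\ge\log8-\tau\ge1$.

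For (c), let $p$ and $q$ be the derivatives of $\log x$ and $\log s$ with respect to $\log\mu$. Then $p+q=e$, $xp\in\ker G$, and $sq\in\operatorname{range}G^T$. It follows that $p^Tq=0$ and $\|p\|\le\sqrt n$, and also that

$$\|p\|^2=p^Te=(xp)^Tg/\mu,\qquad \|q\|^2=q^Te=(sq)^Tx^*/\mu.$$

In the first case above, $\|p\|\le\|xg\|/\mu\le Q/\mu$ for all $\mu$. In the second, $\|p-e\|\le\|sx^*\|/\mu\le Q/\mu$ for all $\mu$. Integrating with respect to $\log\mu$ proves (c). ∎

We next show that the central weights are not crowded together. The reason is that rescaling one column changes one component of $x(\mu)$ and leaves the others fixed.

LEMMA 2.3. *Fix $\mu>0$ and an integer $\ell\ge1$. Outside an event of probability at most $n2^{-\ell}$, if the path exists, then the components of $z(\mu)$ are distinct and their ordering $z_{(1)}>\dots>z_{(n)}$ satisfies*

$$j-i\le\Lambda(z_{(i)}-z_{(j)})+\ell\qquad\text{for all }i<j. \tag{7}$$

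*Proof.* Let $r_j$ be the length of $(G_j,g_j)\in\mathbb R^{m+1}$. Condition on $b$ and on the directions of these $n$ vectors. This determines whether the path exists. If it does, then $z_j(\mu)$ equals a constant minus $\log r_j+\tau\xi_j$, and so the components are independent.

The conditional density of $t=\log r_j$ is proportional to $\exp f(t)$, where

$$f(t)=(m+1)t-\frac{(r-\rho)^2}{2\sigma^2},\qquad r=\exp t,$$

for some $|\rho|\le1$. At the maximizer $t_0$ we have $r(r-\rho)=(m+1)\sigma^2\le1$, and hence $r\le2$. For $t\le t_0$, therefore, $f''(t)=-(2r^2-\rho r)/\sigma^2\ge-10/\sigma^2$. This gives $\int\exp f\ge\sigma\sqrt{\pi/20}\,\exp f(t_0)$, so the density is at most $3/\sigma$. Consequently, each $z_j(\mu)$ has conditional density at most

$$\min\{3/\sigma,1/\tau\}\le\frac4{\sigma+\tau}=\frac{\Lambda}{6n}.$$

If (7) fails with $j-i=h$, then $h>\ell$, and some component has $h$ others within distance $h/\Lambda$ below it. This has probability at most $n\binom nh(h/(6n))^h\le n2^{-h}$. Summing over $h>\ell$ completes the proof. ∎

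Given a vector $z$ with distinct components, rank the indices from $1$ to $n$ in decreasing order of $z$. Define the *displacement* of an $m$-element set $\mathcal B$ as the sum of the ranks of its elements minus $m(m+1)/2$. The following lemma is the source of the exponent $2/3$.

LEMMA 2.4. *Let $z$ satisfy (7), and let $\mathcal T$ index its $m$ largest components. Suppose that $|\mathcal B|=m$ and that some $w\ge0$ with $\|w\|\le\gamma$ satisfies*

$$\min\{z_i-z_j,1\}\le w_i+w_j\qquad\text{for all }i\in\mathcal T\setminus\mathcal B,\ j\in\mathcal B\setminus\mathcal T. \tag{8}$$

*Then $\mathcal B$ has displacement at most $k^2$, where $k=2(\Lambda\gamma)^{2/3}+2\ell$. At most $\exp(3k)$ sets have displacement at most $k^2$.*

*Proof.* Relabel so that $z_1>\dots>z_n$. Let $S$ be the displacement, and let $h=|\mathcal B\setminus\mathcal T|$. Match the elements $i$ of $\mathcal T\setminus\mathcal B$ with the elements $j$ of $\mathcal B\setminus\mathcal T$. Then

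$$S=\sum(j-i)\ge1+3+\dots+(2h-1)=h^2.$$

Since $\Lambda\ge n$, (7) remains true when $z_i-z_j$ is replaced by its minimum with $1$. Summing over the matched pairs and using (8), we obtain

$$S\le\Lambda\gamma\sqrt{2h}+\ell h\le\sqrt2\,\Lambda\gamma S^{1/4}+\ell S^{1/2}.$$

One of the last two terms is at least $S/2$, which yields $\sqrt S\le k$.

A set $\{j_1<\dots<j_m\}$ is determined by the nondecreasing sequence $(j_i-i)$, which is a partition of its displacement. By the generating function for partitions, the number of sets with displacement at most $k^2$ is at most

$$\exp(k)\prod_{r\ge1}\frac1{1-\exp(-r/k)}.$$

The logarithm of the product is $\sum_{p\ge1}[p(\exp(p/k)-1)]^{-1}\le\pi^2k/6<2k$. ∎

It remains to deal with the dependence between the list and the matrix.

LEMMA 2.5. *Fix $\mu,\delta>0$ and $M\ge1$. Let $\mathcal F(x,\xi)$ be a family of at most $N$ sets of size $m$, depending measurably on $(x,\xi)$. Consider the event that the path exists, that $\|x(\mu)\|+\|y(\mu)\|\le M$, and that $\|G_{\mathcal B}^{-1}\|>\sqrt m/\delta$ for some $\mathcal B\in\mathcal F(x(\mu),\xi)$. Its probability is at most $2mNM\delta/\sigma$.*

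*Proof.* Condition on $\xi$. For fixed $G$, the map $(x,y)\mapsto(Gx,\ G^Ty+\mu/x)$ is a bijection from $\mathbb R^n_{++}\times\mathbb R^m$ onto the set of $(b,g)$ for which the path exists. Let $X=\operatorname{Diag}(x)$, and let $\phi$ be the Gaussian density of $(G,b,g)$. Computing the Jacobian by a Schur complement, we find that on the event that the path exists, $(G,x(\mu),y(\mu))$ has density

$$\phi(G,\ Gx,\ G^Ty+\mu/x)\;\mu^{n-m}\det(X)^{-2}\det(GX^2G^T). \tag{9}$$

Its total mass is at most one.

Fix $(x,y)$ with $\|x\|+\|y\|\le M$. This fixes the family. Take $\mathcal B\in\mathcal F(x,\xi)$ and $i\in\mathcal B$, and fix every column other than $G_i$. Let $\nu$ be a unit normal to the other columns of $G_{\mathcal B}$. Fix also the component of $G_i$ orthogonal to $\nu$, so that only $t=\nu^TG_i$ varies.

As a function of $t$, the first factor of (9) is proportional to a Gaussian density with standard deviation

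$$\omega=\frac{\sigma}{\sqrt{1+x_i^2+(\nu^Ty)^2}}\ge\frac\sigma{2M}.$$

By the Cauchy–Binet formula, the last factor is a sum of squares of affine functions of $t$. Let $r$ be the standardized variable of this Gaussian density. Each square satisfies $(a_0+a_1r)^2\le(a_0^2+a_1^2)(1+r^2)$, and $a_0^2+a_1^2$ is its standard Gaussian mean. Hence the conditional density of $t$ is at most

$$\frac1\omega\max_r\frac{(1+r^2)\exp(-r^2/2)}{\sqrt{2\pi}}<\frac1{2\omega}\le\frac M\sigma.$$

Thus, given $(x,y)$, the event $|t|<\delta$ has probability at most $2M\delta/\sigma$. The row of $G_{\mathcal B}^{-1}$ belonging to $i$ has norm $1/|t|$, and if all rows have norm at most $1/\delta$, then $\|G_{\mathcal B}^{-1}\|\le\sqrt m/\delta$. Summing over $\mathcal B$ and $i$ and integrating over $(x,y)$ proves the lemma. ∎

We can now prove the first main result.

THEOREM 2.6. *There is an absolute constant $C$ with the following property. Let the base data be normalized, and let $0<\sigma\le n^{-1/2}$, $0\le\tau\le1$, $\beta\ge0$, and $0<\varepsilon<1$. With probability at least $1-\varepsilon$,*

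$$\kappa(\mathcal N(\beta))\le\Big(\frac n{\sigma\varepsilon}\Big)^{C}\exp(CK(\beta)),$$

*and the number of distinct maximum weight bases on $\mathcal N(\beta)$ obeys the same bound. In particular, both quantities are polynomial in $n/(\sigma\varepsilon)$ on $\mathcal N(\sigma/n)$, and hence on the central path, even when $\tau=0$.*

*Proof.* Put $\mu_t=Q^{-1}\exp(t/(\Lambda\sqrt n))$ for $t=0,\dots,T-1$, where $\mu_{T-1}$ is the first term that is at least $Q\Lambda$. Both $T$ and $M\equiv Q(1+\mu_{T-1})$ are at most $P^{O(1)}$. Set

$$\ell=\lceil\log_2(3nT/\varepsilon)\rceil,\qquad\gamma=\sqrt6\,\beta+1/\Lambda,\qquad k=2(\Lambda\gamma)^{2/3}+2\ell.$$

Let $\mathcal F_t$ be the family of sets with displacement at most $k^2$ with respect to $z(\mu_t)$, with any ties broken by index. It depends only on $(x(\mu_t),\xi)$, and its size is at most

$$N\equiv\min\{2^n,\exp(3k)\}\le P^{O(1)}\exp(O(K(\beta))).$$

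Apply Lemma 2.2. Also apply Lemmas 2.3 and 2.5 at every $\mu_t$, with $\delta=\varepsilon\sigma/(6mNMT)$. The exceptional events have total probability at most $\varepsilon$. Assume that none of them occurs.

Take a point satisfying (2), with maximum weight basis $\mathcal B$, and let $u$ be as in Lemma 2.1. We claim that $\mathcal B$ belongs to some $\mathcal F_t$.

Suppose that $\mu\ge\mu_0$, and choose the largest $t$ with $\mu_t\le\mu$. By Lemma 2.2(c), $z(\mu)$ equals $z(\mu_t)+r$ up to a multiple of $e$, where $\|r\|\le1/\Lambda$. For $i\notin\mathcal B$ and $j\in\mathcal B$ we have $d_i\le d_j$, and so

$$z_i(\mu_t)-z_j(\mu_t)\le|u_i|+|u_j|+|r_i|+|r_j|.$$

Thus (8) holds for $z(\mu_t)$ with $w=\min\{|u|,e\}+|r|$, and $\|w\|\le\gamma$. Lemma 2.4 gives $\mathcal B\in\mathcal F_t$.

Suppose that $\mu<\mu_0$. By Lemma 2.2(b), $\mathcal B_*$ indexes the $m$ largest components of $z(\mu_0)$. For $i\in\mathcal B_*\setminus\mathcal B$ and $j\in\mathcal B\setminus\mathcal B_*$ we have $1\le z_i(\mu)-z_j(\mu)\le|u_i|+|u_j|$. Hence (8) holds for $z(\mu_0)$ with $w=\min\{|u|,e\}$, and $\mathcal B\in\mathcal F_0$.

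It follows that at most $TN$ bases occur. By (1), each of them gives a condition number of at most

$$\|A_{\mathcal B}^{-1}A\|_F^2\le\exp(2\tau)\|G_{\mathcal B}^{-1}\|^2\|G\|_F^2\le8mQ^2/\delta^2,$$

which has the required form. ∎

**2.2. The lower bound.** From now on $n=2m-1$. We use a version of Todd's random LP model [14] as base data:

$$\bar A_{ij}\ \text{independent }N(0,1/(4n)),\qquad\bar b=\bar Ae/\sqrt n,\qquad\bar c=e/\sqrt n. \tag{10}$$

These data are normalized with probability tending to one. Probabilities now include the choice of $\bar A$, so the entries of $G$ are independent centered Gaussian variables with a common variance.

For $1\le k\le m-2$, call $\mathcal B$ *$k$-admissible* if it consists of $1,\dots,m-k$ and one element from each of the pairs $\{m-k+i,\ m+i\}$, $i=1,\dots,k$. The next lemma shows that this much freedom is enough to find a bad basis. Its proof is the second moment argument of Shmalo [11], restricted to admissible sets.

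LEMMA 2.7. *With probability tending to one as $k\to\infty$, uniformly in $m\ge k+2$, there is a $k$-admissible $\mathcal B$ with the following property. At every strictly feasible point with $e/2\le x/s\le2e$, the preconditioner built from $\mathcal B$ gives condition number at least $2^{k/2}/4$.*

*Proof.* We first find an admissible $\mathcal B$ with $\|G_{\mathcal B}^{-1}G_n\|\ge2^{k/4}$. For this we may assume that the entries of $G$ have variance one. Encode the admissible sets by words in $\{0,1\}^k$, and keep the $2^{k-1}$ words of even weight. Let $\nu_{\mathcal B}$ be a unit normal to the columns indexed by $\mathcal B\setminus\{1\}$. Put $\delta=2^{-k/2}$, and let $Y$ count the retained sets with $|\nu_{\mathcal B}^TG_1|\le\delta$. Then

$$\mathbb EY=(1+o(1))\,2^{k-1}\sqrt{2/\pi}\,\delta\to\infty.$$

Consider two words at Hamming distance $r\ge2$. Condition on their shared columns other than $G_1$. The two normals are then, up to sign, independent uniform unit vectors in a space of dimension $r+1$. Given the angle $\vartheta$ between them, both sets are counted with probability at most $2\delta^2/(\pi\sin\vartheta)$. With $I_j=\int_0^\pi\sin^j\vartheta\,d\vartheta$, we have

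$$\mathbb E\frac1{\sin\vartheta}=\frac{I_{r-2}}{I_{r-1}}\le\frac{I_{r-2}}{I_r}=\frac r{r-1}.$$

The distance between two random retained words tends to infinity in probability. Hence $\mathbb EY^2\le\mathbb EY+(1+o(1))(\mathbb EY)^2$, and $Y>0$ with probability tending to one.

Choose the first set $\mathcal B$ that is counted. This choice is independent of $G_n$, so $|\nu_{\mathcal B}^TG_n|\ge2^{-k/4}$ with probability tending to one. The first entry of $G_{\mathcal B}^{-1}G_n$ is $\nu_{\mathcal B}^TG_n/\nu_{\mathcal B}^TG_1$, which then has modulus at least $2^{k/4}$.

By (4), the preconditioned matrix is $I+WW^T$, where

$$W=\operatorname{Diag}\big((x/s)_{\mathcal B}\big)^{-1/2}\,G_{\mathcal B}^{-1}G_{\mathcal B^c}\,\operatorname{Diag}\big((x/s)_{\mathcal B^c}\big)^{1/2}.$$

Thus $\|W\|\ge2^{k/4}/2$. Since $W$ has only $m-1$ columns, the smallest eigenvalue of $I+WW^T$ is one, and the lemma follows. ∎

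The second main result shows that such a basis is selected close to the path.

THEOREM 2.8. *There is an absolute constant $a>0$ such that the following hold for the base data (10) with $n=2m-1$.*

(i) *Let $0<\tau\le1$, $0<\sigma\le\tau/n^3$, and $\beta>0$. Then*

$$\kappa(\mathcal N_\infty(\beta/\sqrt n))\ge\exp(aK(\beta))$$

*with probability tending to one as $K(\beta)\to\infty$, uniformly in the parameters.*

(ii) *Let $\tau=0$ and $0<\sigma\le1/(100n)$. Then $\kappa(\mathcal N_2(50\sigma n))\ge\exp(an)$ with probability tending to one as $n\to\infty$.*

*In both cases, the lower bound holds at a point whose maximum weight basis is unique.*

*Proof.* Each of the finitely many random events used below has probability tending to one. The vector $b-Ge/\sqrt n$ has independent $N(0,2\sigma^2)$ entries, so its norm is at most $2\sigma\sqrt n$. The same bound holds for $g-e/\sqrt n$. The smallest singular value of a standard Gaussian $m\times n$ matrix is at least $\sqrt n-\sqrt m-t$ with probability at least $1-\exp(-t^2/2)$ [2]. Hence that of $G$ is at least $1/8$. We therefore have vectors $p^0,q^0$ with

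$$G(e+p^0)/\sqrt n=b,\quad(e+q^0)/\sqrt n=g,\quad\|p^0\|\le16\sigma n,\quad\|q^0\|\le2\sigma n. \tag{11}$$

We first prove (i). Kashin's theorem [7, Chapter 6] provides an absolute $\alpha>0$ such that, with probability tending to one, a uniformly random subspace of $\mathbb R^n$ of dimension at most $2n/3$ satisfies

$$\|v\|_1\ge\alpha\sqrt n\,\|v\|\qquad\text{for all its vectors }v. \tag{12}$$

We may thus assume (12) for both $\ker G$ and $\operatorname{range}G^T$.

Let $k=\lfloor a_0K(\beta)\rfloor$, where $a_0\le\alpha^2/8$ is a small absolute constant. The implied constants below do not depend on $a_0$. Put $\Delta=\tau k/n$ and $\zeta=\tau(k/n)^{3/2}$. Then

$$\Delta\le a_0,\qquad\Delta^2\le\zeta\le\sqrt{a_0}\,\Delta,\qquad\sigma n\le\zeta\le a_0^{3/2}\beta/\sqrt n. \tag{13}$$

Relabel the columns so that $\xi_1<\dots<\xi_n$. This does not change the law of $(G,b,g)$. Each of $\xi_m-\xi_{m-k}$ and $\xi_{m+k}-\xi_m$ has mean $k/(n+1)$ and variance at most $k/(n+1)^2$. By Chebyshev's inequality, we may assume that both lie in $[k/(2n),\,2k/n]$.

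Take $\mathcal B$ from Lemma 2.7, and let $J=\{m-k+1,\dots,m+k\}$. Define $h_j=4\Delta$ on $J\cap\mathcal B$, $h_j=-4\Delta$ on $J\setminus\mathcal B$, and $h_j=0$ off $J$.

Let $V$ be either $\ker G$ or $\operatorname{range}G^T$. We claim that $V$ contains a vector within $O(\zeta)$ of $h$ in the maximum norm. For $v\in V^\perp$, (12) and $|J|\le\alpha^2n/4$ give $\|v_{J^c}\|_1\ge\alpha\sqrt n\|v\|/2$. The functional $v_{J^c}\mapsto-h^Tv$ is therefore well defined, and its norm with respect to $\|\cdot\|_1$ is at most $2\|h\|/(\alpha\sqrt n)=O(\zeta)$. By the Hahn–Banach theorem, it is represented by a vector $r$ supported on $J^c$ with $\|r\|_\infty=O(\zeta)$. Then $h+r$ is orthogonal to $V^\perp$, which proves the claim.

Choose such vectors $p\in\ker G$ and $q\in\operatorname{range}G^T$, and set

$$x=(e+p^0+p)/\sqrt n,\qquad s=(e+q^0-q)/\sqrt n.$$

By (11), these satisfy the primal and dual equations for a suitable $y$. By (13),

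$$\sqrt n\,x_j=1+h_j+O(\zeta),\qquad\sqrt n\,s_j=1-h_j+O(\zeta),\qquad nx_js_j=1+O(\zeta).$$

For small $a_0$, the point therefore lies in $\mathcal N_\infty(\beta/\sqrt n)$ and satisfies $e/2\le x/s\le2e$. Furthermore,

$$\log d_j+\tau\xi_m=h_j+\tau(\xi_m-\xi_j)+O(\zeta).$$

The right-hand side is at least $\Delta/2-O(\zeta)$ on $\mathcal B$ and at most $-\Delta/2+O(\zeta)$ off $\mathcal B$. Since $\zeta\le\sqrt{a_0}\Delta$, the set $\mathcal B$ is the unique maximum weight basis when $a_0$ is small. Lemma 2.7 now gives (i).

For (ii), let $\Pi$ be the orthogonal projection onto $\ker G$. Put $r=(I-\Pi)p^0+\Pi q^0$, so that $\|r\|\le17\sigma n\le0.17$. The pair $x=s=(e+r)/\sqrt n$ is strictly feasible by (11), and $\|nxs-e\|\le37\sigma n$. Since $x^Ts\ge1-0.37/\sqrt n$, this pair satisfies the inequality defining $\mathcal N_2(50\sigma n)$ strictly.

Take $\mathcal B$ from Lemma 2.7 with $k=m-2$, and let $f$ be its indicator vector. For small $t>0$, the pair $(x+t\Pi f,\ s-t(I-\Pi)f)$ remains in the neighborhood. The difference of its two members is $tf$, so $d_j>1$ on $\mathcal B$ and $d_j=1$ elsewhere. Lemma 2.7 gives (ii). ∎

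By (3), part (i) matches Theorem 2.6, for fixed $\varepsilon$ and up to the constant in the exponent, whenever $K(\beta)\ge\log(n/\sigma)$. For the neighborhoods used by path-following methods, we obtain three different orders of growth.

COROLLARY 2.9. *Take the base data (10) with $n=2m-1$, $\sigma=n^{-3}$, and $\tau=1$, and fix $\theta\in(0,1)$. With probability tending to one as $n\to\infty$, the central path exists and*

$$\kappa(\mathcal N(0))\le n^{O(1)},\qquad\log\kappa(\mathcal N_2(\theta))=\Theta(n^{2/3}),\qquad\log\kappa(\mathcal N_\infty(\theta))=\Theta(n),$$

*where the constants in $\Theta(\cdot)$ depend only on $\theta$.*

*Proof.* For the upper bounds, condition on $\bar A$ and apply Theorem 2.6 with $\varepsilon=1/n$ and $\beta=0,\ \theta,\ \theta\sqrt n$. For the lower bounds, apply Theorem 2.8(i) with the last two values of $\beta$. The inclusions (3) complete the proof. ∎

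## 3. Concluding remarks.

Our results indicate that it matters where the basis is chosen. Suppose that $R$ is built at a point satisfying (2) with radius $\sigma/n$ and parameter $\mu$. Suppose that it is then reused at a point satisfying (2) with radius $1/2$ and a parameter $\mu'$ such that $|\log(\mu'/\mu)|\le n^{-1/2}$. By (5) and Lemma 2.2(c), the two weight vectors agree up to bounded factors, so the polynomial bound of Theorem 2.6 persists. A basis inherited from a nearby center can thus be superpolynomially better than one recomputed at the current point. Because Newton's method converges quadratically, $O(\log\log(n/\sigma))$ exact centering steps suffice to pass from $\mathcal N_2(1/4)$ to $\mathcal N(\sigma/n)$.

The degree $C$ produced by our proof is large, and we have not tried to reduce it. Theorem 2.6 separates polynomial from exponential conditioning, but it is not a practical estimate of conjugate gradient iteration counts. The model also destroys sparsity, so it says nothing new about network matrices, for which [5] already gives a polynomial bound.

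Two questions remain. The first concerns the case $\tau=0$ with small $\sigma$. There our results guarantee polynomial behavior up to radius $\sigma/n$ and exhibit exponential behavior at radius $50\sigma n$, but they do not determine the growth in between. The second is whether the iterates of a standard long-step method avoid the bad bases of its neighborhood without additional centering.

## REFERENCES

[1] Zs. Darvay, *New interior point algorithms in linear programming*, Adv. Model. Optim., 5 (2003), pp. 51–92.

[2] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, pp. 317–366.

[3] J. Dunagan, D. A. Spielman, and S.-H. Teng, *Smoothed analysis of condition numbers and complexity implications for linear programming*, Math. Program., 126 (2011), pp. 315–350; see also arXiv:cs/0302011.

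[4] D. E. Knuth, *Semi-optimal bases for linear dependencies*, Linear Multilinear Algebra, 17 (1985), pp. 1–4.

[5] R. D. C. Monteiro, J. W. O'Neal, and T. Tsuchiya, *Uniform boundedness of a preconditioned normal matrix used in interior-point methods*, SIAM J. Optim., 15 (2004), pp. 96–100.

[6] A. R. L. Oliveira and D. C. Sorensen, *A new class of preconditioners for large-scale linear systems from interior point methods for linear programming*, Linear Algebra Appl., 394 (2005), pp. 1–24.

[7] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, Cambridge, UK, 1989.

[8] L. Rademacher and C. Shu, *The smoothed complexity of Frank–Wolfe methods via conditioning of random matrices and polytopes*, Math. Stat. Learn., 5 (2022), pp. 273–310.

[9] M. G. C. Resende and G. Veiga, *An implementation of the dual affine scaling algorithm for minimum-cost flow on bipartite uncapacitated networks*, SIAM J. Optim., 3 (1993), pp. 516–537.

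[10] L. Schork and J. Gondzio, *Implementation of an interior point method with basis preconditioning*, Math. Program. Comput., 12 (2020), pp. 603–635.

[11] Y. Shmalo, *Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem*, preprint, arXiv:2607.06249, 2026.

[12] D. A. Spielman and S.-H. Teng, *Smoothed analysis of termination of linear programming algorithms*, Math. Program., 97 (2003), pp. 375–404; see also arXiv:cs/0301019.

[13] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), pp. 385–463.

[14] M. J. Todd, *Probabilistic models for linear programming*, Math. Oper. Res., 16 (1991), pp. 671–693.

[15] M. J. Todd, L. Tunçel, and Y. Ye, *Characterizations, bounds, and probabilistic analysis of two complexity measures for linear programming problems*, Math. Program., 90 (2001), pp. 59–69.
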